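# WHAT SHARED SEEDS HIDE: THE LIMITS OF MEASURING ROUTING GAIN FROM REPEATED ROLLOUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Evaluations often run every compute setting under the same random seeds, which can couple their outcomes. We ask how accurately such a panel can measure the gain of the best task-based selector. For n independent random tasks, K settings, r binary repeats, and arbitrary same-seed coupling, we determine the minimax error up to a factor of order $(\log K)^{3/2}$. It is

$$\min\left\{1,\ \sqrt{\frac{\log K}{n}}+\sqrt{\frac{\log(1+\sqrt K/b)}{r}}\right\},\qquad b=\min\{r,\log 3n\}.$$

For bounded K, and for $K\ge b^{2+\delta}$ with fixed $\delta>0$, our bounds match up to constants. In the latter range, no correction improves the worst-case rate of the plug-in oracle.

With unlimited tasks and $K\le r^2$, the gain remains ambiguous by $K^{1/4}/r$ in the worst case, up to the same logarithmic factor. Independent seeds leave ambiguity at most of order $(\log K)/r$. Using only averages of products from different seeds leaves at least order $\sqrt K/r$. Sharing seeds therefore has a polynomial worst-case cost in identification, and discarding same-seed products adds a second one.

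## 1 INTRODUCTION

An engineer comparing solver depths and execution horizons for a robot policy will often run the whole menu under the same few simulator seeds. The practice can sharpen comparisons of average success, because an unlucky seed affects several settings together. It also changes what is learned about each task. With separate seeds, r repeats of K settings give Kr independent bits. With shared seeds, they give r independent vectors.

This difference matters when the target is the *routing gain*: the improvement from choosing each task's best setting over using one default. *Repeat Before You Route* (Anonymous, 2027) allows arbitrary same-seed coupling. It avoids the resulting covariance terms by multiplying only outcomes from different seeds, and converts those products into a ceiling on the gain.

That protocol raises a question. How much of the routing gain can be recovered under shared seeds if every outcome is used optimally? Coupling might be a nuisance that a better estimator removes, or it might destroy information.

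We show that it destroys information, and that the amount is governed by the fourth root of the menu size. There are three results.

1. **An estimator valid under every coupling.** With enough tasks, its error is $O(K^{1/4}/r)$. The plug-in guarantee is $O(\sqrt{\log K/r})$.
2. **A lower bound for every panel shape.** It matches our estimator within $O((\log K)^{3/2})$ for all n, K, and r. For fixed $\delta>0$, it shows that the plug-in oracle is minimax rate-optimal once $K\ge\min\{r,\log 3n\}^{2+\delta}$.
3. **A separation of three protocols.** With $K=r$ and unlimited tasks, the worst-case ambiguity is at most $r^{-1}$ for independent seeds, is $r^{-3/4}$ for shared seeds, and is at least $r^{-1/2}$ for different-seed products, each up to constants and logarithms.

Section 3 states the rate and Section 4 compares the protocols. The appendices contain all proofs.

## 2 RELATED WORK

**Routing oracles and nested expectations.** Anonymous (2027) bound the gain by a centered second moment and give a two-setting lower bound for detecting dispersion. Chen (2026) studies how coupling changes the probability that *some* model succeeds, and records the plug-in bias bound $\sqrt{\log K/(2r)}$. In our problem, coupling leaves the target unchanged and alters only the evidence. The routing gain is also the expected value of partial perfect information, which Giles & Goda (2019) estimate with unequal and growing repeat counts. For a balanced panel with many coupled settings, the best earlier guarantee we know is the plug-in bound.

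**Populations of coins.** The closest rates concern one coin per task. Its bias distribution can be learned at rate $1/r$ with enough tasks (Tian et al., 2017), and at rate $1/\sqrt{r\log n}$ over a range of larger r (Vinayak et al., 2019). Our bounds have this form for bounded K. The dependence on K and on coupling is the new part. We use moment matching (Cai & Low, 2011; Wu & Yang, 2019) and the dual form of Le Cam's method (Polyanskiy & Wu, 2019). Our extrapolation step draws on ideas from unseen-species estimation (Orlitsky et al., 2016) and population recovery (Polyanskiy et al., 2017).

**Polynomials and quantum search.** Approximating the OR of K bits requires degree of order $\sqrt K$ (Nisan & Szegedy, 1994). We use their Markov-inequality argument, and our threshold test adapts the search recursion of Høyer et al. (2003). Square-root savings from shared inputs occur in Bun et al. (2019) and Huggins et al. (2022). Our growth estimate uses the square-root parametrization behind the extremal function of a simplex (Baran, 1992). All our procedures are classical.

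## 3 MEASURING ROUTING GAIN UNDER SHARED SEEDS

We call a setting an *arm*. Throughout, $K\ge2$ and $n,r\ge1$. Logarithms are natural, and $c,C$ denote positive absolute constants that may change between uses.

### 3.1 Specify the panel and the target

A task is a probability law $\pi$ on $\mathcal Y=\{0,1\}^K$. One repeat draws $Y\sim\pi$, the outcomes of all arms under one seed. Write

$$p_a(\pi)=\mathbb E_\pi Y_a,\qquad M(\pi)=\max_a p_a(\pi).$$

A *population* $\nu$ is any distribution over tasks. Its arm means and routing gain are

$$\mu_a=\mathbb E_\nu p_a,\qquad \Gamma(\nu)=\mathbb E_\nu M-\max_a\mu_a .$$

We draw n tasks independently from $\nu$ and observe r independent repeats of each. One task's record has law $Q_\nu=\int\pi^{\otimes r}d\nu(\pi)$. This is the random-task version of the model in Anonymous (2027).

**Two measures of accuracy.** The minimax error and the identification width are

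$$\mathcal R=\inf_{\widehat\Gamma}\sup_\nu\mathbb E|\widehat\Gamma-\Gamma(\nu)|,\qquad W=\sup\{|\Gamma(\nu_1)-\Gamma(\nu_0)|:Q_{\nu_1}=Q_{\nu_0}\}.$$

The width is the ambiguity that no number of tasks can remove.

### 3.2 How accurately can any method measure the gain?

Set

$$b=\min\{r,\log 3n\},\qquad \psi=\sqrt{\frac{\log(1+\sqrt K/b)}{r}},\qquad \Phi=\min\left\{1,\sqrt{\frac{\log K}{n}}+\psi\right\}.$$

**Theorem 1 (Minimax error under shared seeds).**

*(i) For all n, K, and r,*

$$\frac{c\,\Phi}{(\log K)^{3/2}}\le\mathcal R\le C\,\Phi .$$

*(ii) If $K\ge b^{2+\delta}$ with $0<\delta\le1$, then*

$$\mathcal R\ge c\,\delta^2\min\left\{1,\sqrt{\frac{\log K}{\min(n,r)}}\right\}.$$

*The plug-in oracle $n^{-1}\sum_t\max_a\bar Y_{t,a}-\max_a\widehat\mu_a$ attains this bound within a factor $C\delta^{-2}$. Here $\bar Y_{t,a}$ is arm a's success frequency on task t, and $\widehat\mu_a$ is its average over tasks.*

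*(iii) The displayed bounds hold for W in place of $\mathcal R$, with $n=\infty$ and $b=r$. In particular, for $K\le r^2$,*

$$\frac{c}{(\log K)^{3/2}}\,\frac{K^{1/4}}{r}\le W\le C\,\frac{K^{1/4}}{r}.$$

Thus the number of repeats needed to make $W\le\varepsilon<1$ is

$$\min\{K^{1/4}/\varepsilon,\ 1/\varepsilon^2\},$$

up to constants and powers of $\log K$.

### 3.3 Why a fourth root appears

The following explanation is informal. Detecting one superior arm among K takes a polynomial of degree $\sqrt K$ in the arm-level tests. That polynomial has Fourier norm $e^{O(\sqrt K)}$.

We can imitate such a statistic of $N>r$ repeats using only r repeats, under any coupling. The imitation takes signed values as large as $\exp(C\sqrt K\,N/r)$. Averaging over n tasks tolerates an exponent of order $\log n$, and the hard cap on repeats tolerates one of order r. We can therefore afford $N\approx rb/\sqrt K$, with resolution $N^{-1/2}=K^{1/4}/\sqrt{rb}$.

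The lower bound uses coupling in one place. An accurate statistic must have a bounded mean under *every* joint law of the arms. This limits how quickly its mean can vary, even among tasks whose arms are independent.

## 4 CHOOSING A SEED PROTOCOL

**Independent seeds.** Let $W_{\rm ind}$ be the identification width when all task laws are product measures.

**Different-seed products.** Consider products of a task's outcomes that use each repeat at most once. Their means are exactly the moments of $(p_1,\dots,p_K)$ of total degree at most r. The repeat-product estimator of Anonymous (2027) uses degrees one and two. Let $W_{\rm diff}$ be the supremum of the difference in gain between populations that agree on all these moments.

**Proposition 2 (Comparison protocols).** *For all K and r,*

$$W_{\rm ind}\le C\,\frac{\log K}{r},\qquad W_{\rm diff}\ge c\min\left\{1,\frac{\sqrt K}{r}\right\}.$$

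These bounds serve as benchmarks. The first is a routine Jackson-kernel argument. The second is a continuous analogue of lower bounds for compositions with OR (Ben-David et al., 2018). Combining them with Theorem 1 gives the following widths, omitting constants and logarithms.

| Information available | K bounded | $K=r$ | $K=r^2$ |
|---|---|---|---|
| Independent seeds | at most $r^{-1}$ | at most $r^{-1}$ | at most $r^{-1}$ |
| Shared seeds, full records | $r^{-1}$ | $r^{-3/4}$ | $r^{-1/2}$ |
| Means of different-seed products | at least $r^{-1}$ | at least $r^{-1/2}$ | constant |

## 5 CONCLUSION

Shared seeds limit what repeated rollouts can identify about task-based selection. When $\sqrt K$ is small relative to $\min\{r,\log n\}$, a corrected statistic improves on the plug-in bias bound. When it is polynomially larger, no estimator has a better worst-case rate.

We have not closed the factor $(\log K)^{3/2}$ in general. The results are worst-case over couplings, and a particular simulator may be more favorable. The separation from independent seeds concerns unlimited tasks. Our constants are large, so we claim no numerical improvement on existing robot panels.

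## A FORMAL RESULTS AND PROOF OF THE MAIN THEOREM

For a statistic $h:\mathcal Y^r\to\mathbb R$, its mean on a task is the polynomial

$$P_h(\pi)=\sum_{y_1,\dots,y_r}h(y_1,\dots,y_r)\,\pi(y_1)\cdots\pi(y_r).$$

For $\eta\ge0$, define

$$\omega(\eta)=\sup\{\mathbb E_{\nu_1}M-\mathbb E_{\nu_0}M:\|Q_{\nu_1}-Q_{\nu_0}\|_1\le\eta\}.$$

Since $Q_\nu$ determines every $\mu_a$, we have $W=\omega(0)$. The next two propositions allow $n=\infty$.

**Proposition 3 (A low-bias statistic).** *There is an h with*

$$\sup_\pi|P_h(\pi)-M(\pi)|\le C\psi,\qquad \|h\|_\infty\le C(1+\psi e^{b/10}).$$

**Proposition 4 (Indistinguishable populations).** *With $u_0=\log\max\{2,K/b^2\}$,*

$$\omega(1/n)\ge c\left(\frac{u_0}{\log K}\right)^2\min\left\{1,\sqrt{\frac{\log K}{r}},\frac{K^{1/4}\log K}{\sqrt{rb}}\right\}.\tag{1}$$

*Proof of Theorem 1.* **Upper bounds.** The sub-Gaussian maximal inequality requires no independence between arms. It gives

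$$\mathbb E\max_a|\widehat\mu_a-\mu_a|\le\sqrt{\frac{\log 2K}{2n}},\qquad 0\le\mathbb E_\pi\max_a\bar Y_a-M(\pi)\le\sqrt{\frac{\log K}{2r}}.$$

Averaging a $[0,1]$-valued statistic over tasks adds error at most $n^{-1/2}$. This proves the plug-in guarantee.

For (i), average the statistic of Proposition 3 over tasks, subtract $\max_a\widehat\mu_a$, and clip to $[0,1]$. The average has bias at most $C\psi$ and standard deviation at most $C(1+\psi(3n)^{1/10})/\sqrt n$. Hence $\mathcal R\le C\Phi$. Populations with equal $Q_\nu$ have equal $\mathbb E_\nu P_h$, so $W\le C\min\{1,\psi\}$ with $b=r$.

**Reduction to $\omega$.** Take two populations admissible for $\omega(1/n)$. Their panel laws are within total variation $1/2$, and their arm means differ by at most $1/(2n)$. Le Cam's bound gives

$$\mathcal R\ge\tfrac14\left(\omega(1/n)-\tfrac1{2n}\right).$$

Next consider deterministic tasks $\pi=\delta_y$. Under the null, y is uniform. Under alternative a, its coordinates remain independent, but coordinate a has mean $1/2+\tau$, where $\tau=\frac14\min\{1,\sqrt{\log K/n}\}$. Each alternative lowers $\Gamma$ by $\tau(1-2^{1-K})\ge\tau/2$.

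The uniform mixture of the alternative panel laws has $\chi^2$-divergence $((1+4\tau^2)^n-1)/K\le1$ from the null. Thus $\mathcal R\ge\tau/8$. Since $1/n\le C\tau$, the two bounds combine to give

$$\mathcal R\ge c\,(\tau+\omega(1/n)).$$

**Simplifying (1).** We have $r\psi^2\le\min\{\sqrt K/b,\frac32u_0\}$ and $u_0\ge\log2$. If the second or third entry attains the minimum in (1), its right side is therefore at least $c\psi/(\log K)^{3/2}$. If the first does, then $b\le r\le\log K$, so $u_0\ge\frac14\log K$ and the right side is at least c. This proves (i).

If $K\ge b^{2+\delta}$, then $u_0\ge\frac\delta3\log K$ and $K^{1/4}\ge\sqrt b$. This proves (ii). Taking $n=\infty$ in (1) proves (iii). □

## B CONSTRUCTING THE LOW-BIAS STATISTIC

A *batch of intensity* $\lambda$ consists of a Poisson$(\lambda)$ number of repeats of one task. It can be split at random into independent batches whose intensities sum to $\lambda$. For any $g:\mathcal Y\to\mathbb C$,

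$$\mathbb E\prod_{Y\text{ in the batch}}g(Y)=\exp\big(\lambda(\mathbb E_\pi g-1)\big).\tag{2}$$

### B.1 Imitate a larger batch

**Lemma 1 (Extrapolation).** *Let $|g|\equiv1$, $N\ge\lambda>0$, and $L>0$. A batch of intensity $\lambda$ admits a complex statistic h such that $|h|\le e^{LN/\lambda}$ and, for every $\pi$,*

$$\left|\mathbb E_\pi h-\exp\big(N(\mathbb E_\pi g-1)\big)\right|\le e^{-L}.$$

*Proof.* Put $t=N/\lambda$. For $t=1$, use (2). Otherwise, whenever $g(y)\ne1$, write $2/(1-g(y))=1+\mathrm i\beta_y$ with $\beta_y$ real. Define

$$\Psi(\zeta)=\exp\Bigg(-2N\sum_{y:\,g(y)\ne1}\frac{\pi(y)}{\zeta+\mathrm i\beta_y}\Bigg).$$

This function is analytic and bounded by one on $\operatorname{Re}\zeta>0$, and $\Psi(1)$ is the target.

For $\operatorname{Re}\zeta=t$, set $g_\zeta(y)=1-2t/(\zeta+\mathrm i\beta_y)$, or $g_\zeta(y)=1$ if $g(y)=1$. Then $|g_\zeta|\equiv1$, and (2) gives $\mathbb E\prod g_\zeta(Y)=\Psi(\zeta)$.

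Let H be harmonic measure at 1 for the strip $0<\operatorname{Re}\zeta<t$. The Poisson formula for bounded analytic functions gives

$$\Psi(1)=\int e^{L(\zeta-1)}\Psi(\zeta)\,dH(\zeta).$$

The left boundary contributes at most $e^{-L}$ in modulus. Hence we may take

$$h=\int_{\operatorname{Re}\zeta=t}e^{L(\zeta-1)}\prod g_\zeta(Y)\,dH(\zeta).\qquad\square$$

### B.2 Test whether any arm exceeds a threshold

A *signed test* is a real, possibly randomized statistic h whose mean lies in $[0,1]$ for every $\pi$. Its *cost* is $\log\sup(|h|+|1-h|)$.

**Lemma 2 (Threshold test).** *There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. For every $\lambda>0$ and $[x,x+w]\subseteq[0,1]$ with $w>0$, a batch of intensity $\lambda$ admits a signed test of cost at most*

$$\frac{C_0\sqrt K}{e^{c_0\lambda w^2}-1}.$$

*Its mean is at most $1/3$ when $M\le x+w/4$ (the low case), and at least $2/3$ when $x+3w/4\le M\le x+w$ (the high case).*

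*Proof.* For a batch of intensity N, let $X_a$ be arm a's success count divided by N. Bernstein's inequality for Poisson variables gives

$$\mathbb P(|X_a-p_a|>w/8)\le2e^{-Nw^2/140}.\tag{3}$$

Steps 1–3 also apply to a menu with one arm.

**Step 1: an ideal test.** Set $J=\lceil\log_4K\rceil+1$. For $1\le j\le J$, put

$$\lambda_j=\tfrac\lambda2(2/3)^j,\qquad N_j=\max\{\lambda_j,750j/w^2\}.$$

Let $X^{(j)}$ come from independent imaginary batches of intensities $N_j$. The probability in (3) is then at most $100^{-j}$.

Fix a smooth, compactly supported $\varphi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,3/8]$ and equals one on $[5/8,9/8]$. Starting from $U_0=\Pi_0=1$, define

$$U_j=\frac1K\sum_a\prod_{l\le j}\varphi\left(\frac{X_a^{(l)}-x}{w}\right),\qquad V_j=4^{j-1}U_j\Pi_{j-1},\qquad \Pi_j=\Pi_{j-1}(1-V_j).$$

For all real inputs, induction gives $V_j,\Pi_j\in[0,1]$, because

$$V_{j+1}\le4^jU_j\Pi_j=4V_j(1-V_j)\le1.\tag{4}$$

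In the low case, $\mathbb EU_j\le100^{-j}$, so $\mathbb E(1-\Pi_J)\le\sum_j\mathbb EV_j\le1/96$.

In the high case, the best arm makes $U_J\ge1/K$ with probability at least $98/99$. On that event $V_J\ge\Pi_{J-1}$, so $\Pi_J\le1/4$. Hence $\mathbb E(1-\Pi_J)\ge0.74$.

**Step 2: Fourier norms.** If $f(X)=\int e^{\mathrm i\xi\cdot X}d\kappa(\xi)$ for a finite complex measure $\kappa$, let $\|f\|_F$ be the total variation of this unique measure. The norm is submultiplicative. Every $\varphi$-factor above has the same norm $D\ge1$, an absolute constant.

Freeze $X^{(1)},\dots,X^{(k-1)}$ and take norms in the remaining variables. By (4),

$$\|4^{k-1}\Pi_{k-1}U_{k+l-1}\|_F\le D^l\,4^{k-1}\Pi_{k-1}U_{k-1}\le D^l.$$

Let $B_l=\max\{1,\|\prod_{j=k}^{k+l-1}(1-V_j)\|_F\}$, so that $B_0=1$. The recursion gives

$$B_l\le B_{l-1}\big(1+(4D)^lB_{l-1}\big)\le(8D)^lB_{l-1}^2.$$

Thus $\log B_l\le2^{l+1}\log 8D$. With $C_1=4\log8D$, the frozen function satisfies

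$$\|\Pi_J\|_F\le\exp(C_12^{J-k}).\tag{5}$$

**Step 3: replace the imaginary batches.** Split off real batches of intensities $\lambda_j$, and put $L_j=(C_1+7)2^{J-j}$. Let $\chi_j$ be the characteristic function of $X^{(j)}$. Lemma 1 with $g(y)=e^{\mathrm i\xi\cdot y/N_j}$ gives a statistic $h_j(\xi)$ whose mean $\widetilde\chi_j(\xi)$ is within $e^{-L_j}$ of $\chi_j(\xi)$. Its explicit formula is measurable in $\xi$.

Let $\kappa$ represent $\Pi_J$ with nothing frozen, and set $h_0=\int\prod_jh_j(\xi_j)\,d\kappa$. Telescoping gives

$$\mathbb Eh_0-\mathbb E\Pi_J=\sum_{k=1}^J\int\Big(\prod_{j<k}\chi_j\Big)(\widetilde\chi_k-\chi_k)\Big(\prod_{j>k}\widetilde\chi_j\Big)d\kappa .$$

In term k, write the first product as an expectation over $X^{(1)},\dots,X^{(k-1)}$. Integrating out $\xi_1,\dots,\xi_{k-1}$ leaves the measure representing the frozen function. By (5), the total error is at most

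$$\prod_j(1+e^{-L_j})\sum_ke^{-7\cdot2^{J-k}}<0.01.$$

Therefore $(1.01-\operatorname{Re}h_0)/1.02$ is a signed test. Its mean is at most $0.03$ in the low case and at least $0.72$ in the high case. Since $2^J\le4\sqrt K$ and $\sum_jj(3/4)^j<\infty$, its cost is at most

$$C2^J+\sum_jL_jN_j/\lambda_j\le C\sqrt K\left(1+\frac1{\lambda w^2}\right).\tag{6}$$

This proves the lemma when $\lambda w^2\le1500$.

**Step 4: screen the arms.** If $\lambda w^2>1500$, put $\eta=2e^{-\lambda w^2/280}\le0.01$. Use half the batch to retain the arms with $X_a>x+w/2$. Output 0 if none is retained and 1 if more than $100K\eta$ are retained. Otherwise, apply Step 3 to the retained arms using the other half.

In the low case, (3) and Markov's inequality bound the mean by $0.01+0.03$. In the high case, the mean is at least $0.99\cdot0.72$. By (6), the cost is at most $C\sqrt{K\eta}$. The lemma follows with $c_0=1/560$. □

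### B.3 Combine the tests by bisection

*Proof of Proposition 3.* Let $w=(3/4)^J$, for an integer $J\ge0$ chosen below. First imagine that each signed test is a coin whose heads probability is its mean.

**The search.** Start from $[0,1]$ and run stages $j=J,\dots,1$. At stage j, the current interval has length $w_j=w(4/3)^j$. Apply $14j+1$ independent tests from Lemma 2, each of intensity

$$\lambda_j'=\frac{r(3/4)^j}{6(14j+1)}.$$

Keep the upper three quarters of the interval if the majority is heads, and the lower three quarters otherwise. The total intensity is at most $r/2$.

If the interval contains M, Hoeffding's inequality bounds the probability of losing M at stage j by $e^{-(14j+1)/18}\le2^{-j}$. The final midpoint thus has expected error at most $w+\sum_j2^{-j}w_j\le3w$.

**The cost.** For an absolute $c_1>0$, we have $c_0\lambda_j'w_j^2\ge j(6/5)^{j-1}c_1rw^2$ for all j. Use $e^{my}-1\ge m(e^y-1)$ for $m\ge1$. The total cost $\ell_j$ of stages $J,\dots,j$ then satisfies

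$$\ell_j\le(5/6)^{j-1}\frac{90C_0\sqrt K}{e^{c_1rw^2}-1}.$$

Set $w_*^2=\log(1+1800C_0\sqrt K/b)/(c_1r)$, so that $w_*\le C\psi$. If $w_*\ge1$, the constant $h=1/2$ proves the proposition. Otherwise choose J with $w_*\le w\le4w_*/3$. Then $\ell_j\le\beta(5/6)^{j-1}$, where $\beta=b/20$.

**The statistic.** The final midpoint is $1/2+\sum_js_jw_j/8$, where $s_j=\pm1$ is the decision at stage j. Reserve an independent batch for each coin toss.

For each possible sequence of tosses through stage j, multiply the corresponding test values, using h for heads and $1-h$ for tails. By independence, the product has mean equal to the probability of that sequence. Summing these products with signs $s_j$ gives a statistic $\widehat s_j$ with mean $\mathbb Es_j$. Summing absolute values from the last toss backward gives $|\widehat s_j|\le e^{\ell_j}$.

Hence $\widehat h=1/2+\sum_j\widehat s_jw_j/8$ has bias at most $3w$. Stages with $\beta(5/6)^{j-1}\le1$ contribute at most C to $|\widehat h|$. The others have $(4/3)^{j-1}\le\beta^2$ and together contribute at most $Cw\beta^2e^\beta$. Thus

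$$|\widehat h|\le C(1+we^{b/10}).$$

**The repeat cap.** Output zero if the batches require more than r repeats. This has probability at most $e^{-r/6}$. The added bias is at most $Ce^{r/10-r/6}\le C/r\le C\psi$. Averaging over the auxiliary randomness gives a function on $\mathcal Y^r$ with both required bounds. □

## C COMPLETE PROOF OF THE LOWER BOUND

### C.1 Pass from populations to polynomials

Consider

$$\int(M-P_h)\,d(\nu_1-\nu_0)+\eta\|h\|_\infty .$$

This expression is convex and continuous in h. It is affine and continuous on the weakly compact convex set of population pairs. Its infimum over h is $\mathbb E_{\nu_1}M-\mathbb E_{\nu_0}M$ when the pair is admissible for $\omega(\eta)$, and $-\infty$ otherwise. Sion's minimax theorem therefore gives

$$\omega(\eta)=\inf_h\left\{\sup_\pi(M-P_h)-\inf_\pi(M-P_h)+\eta\|h\|_\infty\right\}.\tag{7}$$

Fix $\epsilon>\omega(1/n)$. Choose h for which the braces in (7) are below $\epsilon$, and subtract from h its mean under the uniform task law. The resulting statistic satisfies

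$$\sup_\pi|P_h-(M-\tfrac12)|\le\epsilon,\qquad\text{and}\qquad\|h\|_\infty\le2n\epsilon\le e^b\epsilon\ \text{ if }b<r.\tag{8}$$

### C.2 Use arbitrary coupling to limit growth

For $z\in\mathbb C^K$, define the complex product law

$$\pi_z(y)=\prod_a\big(\tfrac12+(2y_a-1)z_a\big).$$

**Lemma 3 (Growth).** *Suppose (8) holds and $\epsilon\le R\le1/4$. If all $|z_a|\le R$ and at most $k$ coordinates are nonreal, where $k\ge1$, then*

$$|P_h(\pi_z)|\le8kR\exp\big(3R\sqrt{rbk}+5rkR^2\big).$$

*Proof.* Choose coordinatewise square roots v of $\pi_z$. Since $\sum_yv(y)^2=1$, the vectors $\operatorname{Re}v$ and $\operatorname{Im}v$ are orthogonal, and their squared norms differ by one. Thus $v=e_1\cosh t+\mathrm i\,e_2\sinh t$ for real orthonormal $e_1,e_2$ and some $t\ge0$. Squaring coordinatewise, set

$$\pi(\phi)=(e_1\cos\phi+e_2\sin\phi)^2.$$

Then $\pi(\mathrm it)=\pi_z$ and $\|\pi(\phi)\|_1=\cosh(2\operatorname{Im}\phi)$. For real $\phi$, $\pi(\phi)$ is a probability law, generally with dependent arms. This is where arbitrary coupling enters.

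Each nonreal coordinate contributes a factor at most $\sqrt{1+4R^2}$ to $\|\pi_z\|_1$, and each real coordinate contributes one. Using $\operatorname{arcosh}(e^x)\le x+\sqrt{2x}$, we obtain

$$\cosh2t\le e^{2kR^2},\qquad t\le\sqrt kR+kR^2.\tag{9}$$

Each marginal of $\pi(\phi)$ has the form $\gamma_0+\gamma_1\cos2\phi+\gamma_2\sin2\phi$. It lies in $[0,1]$ for real $\phi$, so $\gamma_1^2+\gamma_2^2\le1/4$ and it is 1-Lipschitz there. Comparing its real parts at $0$ and $\mathrm it$ gives

$$|p_a(\pi(0))-\tfrac12|\le\min\{\tfrac12,R+\sinh^2t\}\le R+t.$$

Put $A=\epsilon+R+t$ and $f(\phi)=P_h(\pi(\phi))$. By (8), $|f(\phi)|\le A+|\phi|$ for real $\phi$. Hence $g(\phi)=f(\phi)/(\phi+\mathrm iA)$ is analytic in the upper half-plane and bounded by $\sqrt2$ on the real line.

If $b=r$, use that f is a trigonometric polynomial of degree at most $2r$. The function $e^{2\mathrm ir\phi}g(\phi)$ is bounded in the upper half-plane. The maximum principle gives $|g(\mathrm it)|\le\sqrt2e^{2rt}$.

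If $b<r$, then (8) gives $|g(\phi)|\le e^b\cosh^r(2\operatorname{Im}\phi)$ in that half-plane. At height $t_0=\sqrt{b/r}$, this is at most $e^{3b}$. For $t\le t_0$, the three-lines theorem gives $|g(\mathrm it)|\le\sqrt2e^{3t\sqrt{rb}}$. For $t>t_0$, use the direct bound and $b\le t\sqrt{rb}$.

In every case,

$$|f(\mathrm it)|\le\sqrt2(A+t)\,e^{3t\sqrt{rb}}\cosh^r2t.$$

Now apply (9), $b\le r$, and $A+t\le5kR$. □

### C.3 Hide one superior arm

**Lemma 4 (Rare arms require high degree).** *Let $m,\Delta>0$ and $0<\rho\le1$ satisfy $(K-1)\rho\ge\max\{1/2,4m^2\}$. Every real polynomial of degree at most m has uniform distance at least $0.11\Delta$ on $[0,1]$ from*

$$\theta\mapsto\Delta\big(1-(1-\rho\theta)^{K-1}\big).$$

*Proof.* Let G be such a polynomial and E its distance. Then $|G-\Delta/2|\le\Delta/2+E$, so Markov's polynomial inequality gives $|G'|\le m^2(\Delta+2E)$ on $[0,1]$.

At $\theta_1=1/(2(K-1)\rho)\le\min\{1,1/(8m^2)\}$, the target is at least $0.39\Delta$. At zero it vanishes. Thus $0.39\Delta-2E\le(\Delta+2E)/8$, which gives the claim. □

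*Proof of Proposition 4.* Set

$$d=\lceil100\log K\rceil,\qquad m=\tfrac14\min\{\sqrt K,b/d\},\qquad s=\min\left\{\frac1{12},\frac d{36}\sqrt{\frac m{rb}}\right\},$$

$$u=\log\frac K{\max\{1,8m^2\}},\qquad \Delta=s\left(\frac u{2d}\right)^2.$$

Then $u_0\le u\le\log K$ and $s/(9d^2)\le\Delta\le s$. Moreover, $\Delta$ is at least a constant multiple of the right side of (1). It suffices to show that (8) forces $\epsilon\ge\Delta/10$. We may assume $\epsilon\le3s$.

**Match d moments.** Let $0=x_0>\dots>x_d=-s$ be the extremal points of $T_d(1+2x/s)$ on $[-s,0]$, where $T_d$ is the Chebyshev polynomial. Lagrange interpolation gives $q(\Delta)=\sum_jL_jq(x_j)$ for every polynomial q of degree at most d.

The coefficients have signs $(-1)^j$ and sum to one. Applying the formula to $T_d(1+2x/s)$ gives

$$S:=\sum_j|L_j|=T_d(1+2\Delta/s)\le e^{2d\sqrt{\Delta/s}}=e^u.$$

Put $\rho=2/(S+1)\ge e^{-u}$. The probability measures

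$$\alpha_0=\rho\sum_{j\text{ even}}L_j\delta_{x_j},\qquad \alpha_1=\rho\Big(\delta_\Delta+\sum_{j\text{ odd}}|L_j|\delta_{x_j}\Big)$$

have equal moments through degree d. Also $(K-1)\rho\ge Ke^{-u}/2=\max\{1/2,4m^2\}$.

**Average over arms.** Write $\sigma=\alpha_1-\alpha_0$. Fix $z_K=0$, and draw the other coordinates independently from $\alpha_0+\theta\sigma$, where $0\le\theta\le1$. Then $M(\pi_z)-1/2$ equals $\Delta$ if some coordinate equals $\Delta$, and zero otherwise. By (8), the polynomial

$$G(\theta)=\mathbb EP_h(\pi_z)=\sum_kG_k\theta^k$$

is within $\epsilon$ of the target in Lemma 4.

**Bound the high coefficients.** The coefficient $G_k$ is a sum of at most $K^k$ integrals. Each integrates k coordinates against $\sigma$ and the other random coordinates against $\alpha_0$.

Fix those other coordinates, and apply Cauchy's estimate in the k variables with radius $R=3s$. The jth moment of $\sigma$ vanishes for $j\le d$ and has modulus at most $2s^j$ otherwise. Each variable therefore contributes a factor $\sum_{j>d}2\cdot3^{-j}=3^{-d}$. Lemma 3 yields

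$$|G_k|\le24ks\,(K3^{-d})^k\exp\big(9s\sqrt{rbk}+45rks^2\big).$$

For $k>m$, our choices of s and m make each term in the exponent at most $dk/4$. Since $K\le e^{d/100}$ and $d\ge70$,

$$\sum_{k>m}|G_k|\le24s\sum_{k\ge1}ke^{-0.49dk}\le\frac{s}{900d^2}\le\frac\Delta{100}.$$

Discarding these terms leaves a polynomial of degree at most m within $\epsilon+\Delta/100$ of the target. Lemma 4 gives $\epsilon\ge\Delta/10$. □

## D PROOF OF THE PROTOCOL COMPARISON

**Independent seeds.** Put $q=\lceil\log K\rceil+1$ and $k=\lfloor r/q\rfloor$. If $k<2$, the bound follows from $W_{\rm ind}\le1$. Otherwise, draw independent angles $Z_a$ on the circle, centered at zero, with density proportional to

$$\left(\frac{\sin(kz/2)}{k\sin(z/2)}\right)^{2q}.$$

This is a trigonometric polynomial of degree at most r. The ratio is at least $1/2$ for $|z|\le1/k$, and its modulus is at most $\min\{1,4/(k|z|)\}$. Integration gives $\mathbb E|Z_a|^q\le(C/k)^q$. Hence $\mathbb E\max_a|Z_a|\le CK^{1/q}/k\le C(\log K)/r$.

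Write $p_a=(1-\cos\phi_a)/2$. The function

$$\mathbb E\max_a\frac{1-\cos(\phi_a+Z_a)}2$$

is within $C(\log K)/r$ of $\max_ap_a$. It is an even trigonometric polynomial of degree at most r in each $\phi_a$, and so a polynomial of degree at most r in each $p_a$. With independent arms, each of its monomials is the mean of a product of observed outcomes. Its population mean is therefore identified, which proves the first bound.

**Different-seed products.** For $K\le900$, use $W_{\rm diff}\ge W\ge c/r$. For larger K, put

$$m=\tfrac12\sqrt{K-1}\ge15,\qquad \Delta=\min\{1/12,m/(14r)\}.$$

Let $\epsilon>W_{\rm diff}$. The duality argument for (7) gives a polynomial F of total degree at most r with $|F(x)-\max_ax_a|\le\epsilon$ on $[-1/2,1/2]^K$. We show that $\epsilon\ge\Delta/10$, and may assume $\epsilon\le\Delta$.

For $v\in\{0,1\}^{K-1}\times\{0\}$, set $f(\phi)=F(\frac12v\sin\phi)$. This trigonometric polynomial has degree at most r and satisfies $|f(\phi)|\le\epsilon+|\phi|$ on the real line. The maximum-principle argument in Lemma 3, applied in both half-planes, gives

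$$|f(\phi)|\le\sqrt2(\epsilon+|\phi|)e^{r|\phi|}.$$

Every complex $\zeta$ with $|\zeta|=3\Delta$ equals $\frac12\sin\phi$ for some $|\phi|\le7\Delta$. Hence $|F(\zeta v)|\le12\Delta e^{m/2}$. If $F_k$ is the homogeneous part of degree k, Cauchy's estimate gives

$$\sum_{k>m}|F_k(\Delta v)|\le18\Delta e^{m/2}3^{-m}\le\Delta/100.$$

Let the first $K-1$ coordinates of v be independent Bernoulli$(\theta)$ variables. Then $\sum_{k\le m}\mathbb EF_k(\Delta v)$ has degree at most m in $\theta$. It is within $\epsilon+\Delta/100$ of $\Delta(1-(1-\theta)^{K-1})$. Lemma 4 with $\rho=1$ gives $\epsilon\ge\Delta/10$. □
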